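# Equality constrained integer knapsacks that are hard in every lattice basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an equation $ax=a_0$ with $n$ relatively prime positive integer coefficients, each at most $A$, that has no non-negative integer solution. The reformulation of Aardal, Hurkens, and Lenstra rewrites it in a basis of the kernel lattice. We ask how large the search tree must be if this basis is chosen as well as possible. For fixed $n$, and with the new variables enumerated in a fixed order, the worst case is $\Theta(A^{\lfloor n/2\rfloor-1})$ nodes. The lower bound is attained by decomposable instances $a=pM+r$ at the Frobenius number. A basis meeting the upper bound can be computed in polynomial time. For fixed $n\ge4$ we also give two lower bounds that hold for any rule of selecting branching variables. On some instances every LLL-reduced basis needs $\Omega(A^{n-3})$ nodes, and on others every basis needs $\Omega(\sqrt A)$ nodes. Branching on the variables of a kernel reformulation is therefore not polynomial in fixed dimension.

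*AMS Subject classification:* Primary: 90C10. Secondary: 11D07, 11H06.
*Key words:* Lattice reformulation, Branch-and-bound, Frobenius number.

# 1 Introduction

## 1.1 Problem Statement and Summary of Results

Lattice reformulations solve many small integer programs on which ordinary branch-and-bound fails. They change the variables once, at the root, whereas the algorithm of H. W. Lenstra, Jr. (1983) computes a new branching direction in every node. We study what a single change of variables can achieve for equality knapsacks.

Let $a=(a_1,\dots,a_n)$, $n\ge2$, be a vector of positive integers with $\gcd(a_1,\dots,a_n)=1$ and $a_i\le A$. For a positive integer $a_0$ let

$$P=\{x\in\mathbb R^n:\ ax=a_0,\ x\ge0\}.$$

The instance is *infeasible* if $P$ contains no integer vector. The largest such $a_0$ is the *Frobenius number* $F(a)$. Aardal, Hurkens, and Lenstra (2000) substitute $x=x_f+By$, where $x_f$ is an integer solution of $ax=a_0$ and $B$ is a basis of the lattice $L_0=\{x\in\mathbb Z^n: ax=0\}$. Aardal and Lenstra (2004) then enumerate the values of $y_{n-1},y_{n-2},\dots,y_1$, in this order. We call this the *ordered search*.

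Aardal and Lenstra considered *decomposable* coefficients $a=pM+r$, with $p>0$ and $r$ short and $M$ large. They showed that the Frobenius number is then large, and argued that a reduced basis makes such instances easy because the first level of the tree is small. Each of their decomposable test instances needed fewer than twenty nodes. This suggests the following question:

> If any basis of $L_0$ may be used, how many nodes does the ordered search need on the worst infeasible instance with $n$ variables and coefficients at most $A$?

Our main result, Corollary 4, is that for fixed $n$ the answer is

$$\Theta\big(A^{\lfloor n/2\rfloor-1}\big).$$

Enumeration in the original variables takes $O(A^{n-1})$ nodes, so the best basis roughly takes the square root of this bound. For $n\ge4$ the worst case already occurs for decomposable instances with $p$ and $r$ fixed and $a_0=F(a)$ (Theorem 2). The basis that gives the upper bound depends only on $a$ and can be computed in polynomial time (Theorem 3).

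Our second topic is how reduced bases compare with this. Fix $p$ and $r$, and suppose that the smallest and the largest ratio $r_i/p_i$ each occur at most $\tau$ times. The ordered search in an LLL-reduced basis then has $O(M^{\tau-1})$ nodes (Theorem 5). For $\tau=1$ this proves, for the whole tree, the behavior that Aardal and Lenstra observed. For each $n\ge4$, however, there are decomposable instances on which every LLL-reduced basis needs $\Omega(M^{n-3})$ nodes, however the branching variables are selected (Theorem 6).

Finally, we let both the basis and the branching variables be chosen freely. For each fixed $n\ge4$ some instances still need $\Omega(\sqrt A)$ nodes (Theorem 7), while $A^{2\lceil\log_2n\rceil-2}$ nodes always suffice (Proposition 8). We do not determine the exact exponent in this model. All our bounds concern pure branching, without cutting planes or presolve.

## 1.2 Lattice Reformulations and Tree Size

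Krishnamoorthy and Pataki (2009) proved that, for decomposable instances with large $M$, branching on the last variable of the reformulation amounts to branching on $px$. They constructed instances that this one branching solves. Aardal and Wolsey (2010) computed the corresponding width for decompositions $a=pM+rN$. Krishnamoorthy (2017) gave knapsacks for which a thinnest direction is a poor branching direction, and Aardal, Scavuzzo, and Wolsey (2023) compared several reformulations computationally.

Pataki and Tural (2009) showed that almost all bounded instances with sufficiently large coefficients are solved at the root after reformulation. They also bounded the whole tree in terms of Gram–Schmidt lengths. For a reduced basis of a decomposable instance at the Frobenius number, that bound has exponent $n-O(1)$ in $M$. They mention polynomiality in fixed dimension as a result one might hope for. Theorems 6 and 7 rule this out for the kernel reformulation.

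Lower bounds for branching on general disjunctions, such as those of Dadush and Tiwari (2020) and Dey, Dubey, and Molinaro (2023), apply to every basis, but they need the dimension to grow. In fixed dimension Lenstra's algorithm proves infeasibility with a bounded number of nodes. Our lower bounds thus measure the cost of keeping one basis throughout the tree. We know of no earlier bounds of this kind.

## 1.3 Notation

We write $e_i$ for the $i$th unit vector, $|x|$ for the Euclidean length, and $X=\{x\in\mathbb Z^n:ax=a_0\}$. Constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ may depend on $n$, and on $p$ and $r$ when these are fixed.

A sublattice $\Lambda\subseteq\mathbb Z^n$ is *pure* if $\Lambda=\mathbb Z^n\cap\mathbb R\Lambda$. A *flag* is a chain of pure lattices $0=\Lambda_0\subset\Lambda_1\subset\dots\subset\Lambda_{n-1}=L_0$ with $\operatorname{rk}\Lambda_k=k$. A basis $b^1,\dots,b^{n-1}$ of $L_0$ defines the flag $\Lambda_k=\mathbb Zb^1+\dots+\mathbb Zb^k$. Every flag arises in this way. If the flag is given by linear equations, a corresponding basis can be found in polynomial time by a Hermite normal form computation; see Schrijver (1986).

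We use three known results.

**(R1)** (Schur's bound; see Brauer (1942).) $F(a)\le(\min_ia_i-1)(A-1)-1$. Hence an infeasible instance has $a_0<(A-1)^2$, and each $x_i$ takes at most $A$ integer values on $P$.

**(R2)** (Khinchine (1948).) There is a constant $\omega_n$ such that every polytope in $\mathbb R^d$, $d<n$, without integer points has width at most $\omega_n$ along some nonzero integer vector $w$. The width is $\max wy-\min wy$ over the polytope.

**(R3)** (Lenstra, Lenstra, and Lovász (1982).) An LLL-reduced basis $b^1,\dots,b^d$ of a rational lattice can be computed in polynomial time. Its Gram–Schmidt coefficients satisfy $|\mu_{ji}|\le1/2$. For any linearly independent lattice vectors $w^1,\dots,w^j$ we have $|b^j|^2\le2^{d-1}\max_{i\le j}|w^i|^2$.

Below, *reduced* means LLL-reduced.

# 2 The Search Trees

In a node of the search of Aardal and Lenstra, some $y$-variables are fixed at integer values. One further variable is picked, and a child is created for each of its integer values that leaves the linear relaxation feasible. The ordered search always picks the highest free index.

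Fixing $y_{n-1},\dots,y_{k+1}$ selects a coset $z+\Lambda_k$ in $X$. For a pure lattice $\Lambda\subseteq L_0$, call a coset $z+\Lambda\subseteq X$ *live* if $z+\mathbb R\Lambda$ meets $P$, and let $\nu(\Lambda)$ be the number of live cosets. On an infeasible instance $\nu(\Lambda_0)=0$, so the ordered search has exactly

$$\nu(\Lambda_1)+\nu(\Lambda_2)+\dots+\nu(\Lambda_{n-1})\tag{1}$$

nodes. This number depends on the basis only through its flag.

To cover other selection rules, define a *branching tree* for $B$ to be a binary tree in which each internal node branches on a disjunction $y_j\le\kappa$ or $y_j\ge\kappa+1$, with $\kappa\in\mathbb Z$. Each leaf describes a box in the $y$-coordinates, and we require that no such box contains a point of $P$. Every point of $X$ lies in the box of some leaf. A search with $S$ nodes, under any selection rule, gives a branching tree with $2S$ leaves, since each node contributes the two empty ends of the range of its variable. Lower bounds for branching trees therefore apply to all such searches.

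# 3 The Best Basis

## 3.1 The Lower Bound

Our instances are built from a classical family. Let $m_1,\dots,m_k$, $k\ge2$, be distinct primes, and put

$$\Pi=m_1\cdots m_k,\qquad c_i=\Pi/m_i,\qquad f=(k-1)\Pi-\sum_{i=1}^kc_i.\tag{2}$$

**Lemma 1** *The vector $c=(c_1,\dots,c_k)$ has the following properties.*

1. *$F(c)=f$.*
2. *For each $i$ there is $z\in\mathbb Z^k$ with $cz=f$, $z_i=-1$, and $z_j\ge1$ for $j\ne i$.*
3. *The equation $cz=\alpha$ has $\Omega(\alpha^{k-1})$ solutions in positive integers as the integer $\alpha$ tends to infinity.*

**Proof:** Modulo $m_i$, the equation $cz=\alpha$ determines the residue $\zeta_i\in\{0,\dots,m_i-1\}$ of $z_i$. Its integer solutions are $z_i=\zeta_i+m_it_i$, where $t\in\mathbb Z^k$ and $\sum_it_i$ equals the integer $(\alpha-c\zeta)/\Pi$. A solution is non-negative exactly when $t\ge0$.

We have $c\zeta\le\sum_ic_i(m_i-1)=f+\Pi$, so the required sum is non-negative for $\alpha>f$. For $\alpha=f$ we have $\zeta_i=m_i-1$, and the sum is $-1$. This proves part 1, and $t=-e_i$ gives part 2. Counting positive vectors $t$ gives part 3. □

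Let $n\ge4$. Take vectors $c$ and $c'$ of the form (2), with $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ entries and Frobenius numbers $f$ and $f'$. For $M>\max\{f,f'\}$ define

$$a=\big(Mc,\ (M+1)c'\big),\qquad a_0=Mf+(M+1)f'+M(M+1).\tag{3}$$

The coefficients are relatively prime, and $a=pM+r$ with $p=(c,c')$ and $r=(0,c')$. This is a gluing of numerical semigroups in the sense of Delorme (1976). The formula for its Frobenius number is known, but we include the short verification.

**Theorem 2** *For the instance (3) we have $a_0=F(a)$, and in every basis of $L_0$ the ordered search has $\Omega(M^{\lfloor n/2\rfloor-1})$ nodes. The constant does not depend on the basis.*

**Proof:** Write $x=(x',x'')$, $\alpha=cx'$, and $\beta=c'x''$, so that $ax=M\alpha+(M+1)\beta$. The only non-negative integer solutions of $M\alpha+(M+1)\beta=a_0$ are

$$(\alpha,\beta)=(f,\ f'+M)\quad\text{and}\quad(\alpha,\beta)=(f+M+1,\ f').\tag{4}$$

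By Lemma 1 the instance is infeasible. Any integer larger than $a_0$ can be written as $M\alpha+(M+1)\beta$ with $f<\alpha\le f+M+1$, and then $\beta>f'$. Hence $a_0=F(a)$.

The idea of the lower bound is that many points of $X$ lie just outside each facet of $P$, and that every lattice direction leads from one of these sets into $P$. Let

$$Z_i=\{z\in X:\ z_i=-1,\ z_j\ge1\text{ for }j\ne i\}.$$

If $i$ is in the first block, use the first pair in (4), and apply part 2 of Lemma 1 to the first block and part 3 to the second. If $i$ is in the second block, use the second pair and reverse the roles. In both cases $Z_i$ has $\Omega(M^{\lfloor n/2\rfloor-1})$ elements.

Let $b$ be the first vector of any basis, and choose $i$ with $|b_i|$ maximal. For $z\in Z_i$, the vector $z+b/b_i$ has $i$th entry $0$, and its other entries are at least $z_j-1\ge0$. It lies in $P$, so $z+\mathbb Zb$ is live. Different points of $Z_i$ lie in different cosets, because they have the same $i$th entry and $b_i\ne0$. Thus $\nu(\Lambda_1)\ge|Z_i|$. □

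**Example 1** With $c=c'=(2,3)$ and $M=12223$ we obtain

$$24446x_1+36669x_2+24448x_3+36672x_4=149438399.$$

The equations $2s+3t=12224$ and $2s+3t=12225$ each have $2037$ positive integer solutions. So the ordered search has more than $2037$ nodes in every basis. □

**Remark 1** The fixed order matters here. Take bases of the kernel lattices of $c$ and $c'$, and complete them by one vector to a basis of $L_0$. Branching on the last variable gives the two nodes (4). In each, one block is an infeasible knapsack that does not depend on $M$. The tree is bounded if that block is treated first, but the two nodes require opposite orders.

## 3.2 The Upper Bound

**Theorem 3** *Given $a$, one can compute in polynomial time a basis of $L_0$ in which the ordered search has at most $C_nA^{\lfloor n/2\rfloor-1}$ nodes for every infeasible $a_0$. The constant $C_n$ depends only on $n$.*

**Proof:** We first branch in a thin direction $p$. We then sort the variables by the ratios $p_i/a_i$ and fix them in pairs, from both ends inward. The two variables of a pair cannot both be large, since they could then be exchanged for the variables between them to produce an integer solution. As a result a pair has $O(A)$ values instead of $O(A^2)$.

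*The thin direction.* For $p\in\mathbb Z^n$ let $\sigma_i=p_i/a_i$ and $\delta(p)=\max_i\sigma_i-\min_i\sigma_i$. The width of $P$ along $p$ is $a_0\delta(p)$. Since $L_0$ is pure, every integer linear form in $y$ is induced by some $p\in\mathbb Z^n$. By (R2), the least positive value of $\delta$ is at most $\omega_n/a_0$ for every infeasible $a_0$.

Project the vectors $\sigma$ orthogonally onto the hyperplane $\sum_i\xi_i=0$. The projections $\xi$ form a rational lattice of rank $n-1$, and $|\xi|/\sqrt n\le\delta(p)\le\sqrt2\,|\xi|$. By (R3) we can find, in polynomial time, a vector $p$ for which $\delta(p)$ is positive and within a factor $2^n$ of the least positive value. With $\omega=2^n\omega_n$ we obtain

$$0<\delta(p)\le\omega/a_0\quad\text{for every infeasible }a_0.\tag{5}$$

The same $\omega$ works for knapsacks with fewer variables. Number the variables so that $\sigma_1\le\dots\le\sigma_n$.

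*The flag.* For a set $I$ of indices let

$$L(I)=\{x\in L_0:\ px=0,\ x_k=0\text{ for }k\notin I\}.$$

If $\sigma$ is not constant on $I$, this lattice has rank $|I|-2$. Put $I_s=\{s+1,\dots,n-s\}$ and $I_s'=I_s\setminus\{s+1\}$. Let $q$ be the least index for which $\sigma$ is constant on $I_q$, where sets with at most one element count as such. By (5), $q\ge1$. Consider the chain

$$L_0\supset L(I_0)\supseteq L(I_0')\supseteq L(I_1)\supseteq L(I_1')\supseteq\dots\supseteq L(I_q).\tag{6}$$

Each lattice is obtained from the previous one by imposing one linear equation. So all are pure, and the rank drops by at most one in each step.

If $|I_q|\le1$, the last lattice is $0$. Otherwise $p$ is proportional to $a$ on $I_q$. Then $L(I_q)$ is the kernel lattice of the knapsack whose coefficients are the $a_k$, $k\in I_q$, divided by their greatest common divisor. We continue (6) by applying the construction recursively to this knapsack. After deleting repetitions we have a flag, and we take a corresponding basis. The computation takes polynomial time and does not involve $a_0$.

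*The exchange.* Fix an infeasible $a_0$. Let $s<q$, $i=s+1$, and $j=n-s$.

*Claim:* If $z\in X$ and $x\in P\cap(z+\mathbb RL(I_s))$, then

$$x_i\le n\omega A\,a_j/a_0\quad\text{or}\quad x_j\le n\omega A\,a_i/a_0.\tag{7}$$

For $k\le l$, the integer $\Delta_{kl}=a_kp_l-a_lp_k=a_ka_l(\sigma_l-\sigma_k)$ satisfies $0\le\Delta_{kl}\le\omega a_ka_l/a_0$. Moreover $\Delta_{ij}>0$. The vectors

$$v^k=\Delta_{ij}e_k-\Delta_{kj}e_i-\Delta_{ik}e_j,\qquad i<k<j,$$

satisfy $av^k=pv^k=0$. They are $|I_s|-2$ linearly independent vectors of $L(I_s)$, so $x=z+\sum_k\lambda_kv^k$ for some real $\lambda_k$. The point

$$z'=x+\sum_k(\lceil\lambda_k\rceil-\lambda_k)v^k$$

lies in $X$, and its entries outside positions $i$ and $j$ are non-negative. As the instance is infeasible, $z'_i<0$ or $z'_j<0$. Hence $x_i<\sum_k\Delta_{kj}$ or $x_j<\sum_k\Delta_{ik}$, which proves the claim.

*The count.* Within a coset of $L(I_s)$, the cosets of $L(I_{s+1})$ are distinguished by the integer pair $(x_i,x_j)$. For a live coset this pair is attained on $P$ and satisfies (7). Let $T=a_0/a_j$, so that $0\le x_j\le T$, and $T+1\le A$ by (R1). If $T\ge1$, the first alternative of (7) allows at most

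$$(n\omega A/T+1)(T+1)\le(2n\omega+1)A$$

pairs. If $T<1$, then $x_j=0$ and there are at most $A$ pairs. The second alternative is symmetric. By (5), $px$ takes at most $\omega+1$ integer values on $P$. With $K=4n\omega+2$ we therefore have

$$\nu(L(I_s))\le(\omega+1)(KA)^s,\qquad 0\le s\le q.\tag{8}$$

By (R1) we also have $\nu(L(I_s'))\le A\,\nu(L(I_s))$ for $s<q$.

Let $e=\lfloor n/2\rfloor-1$. Keeping $\omega$ and $K$ fixed, we show by induction on the number of variables that every lattice $\Lambda$ of the flag satisfies

$$\nu(\Lambda)\le(\omega+1)^{e+1}(KA)^e.\tag{9}$$

This is clear for $\Lambda=L_0$ and $\Lambda=0$, which covers $n=2$. There are three other cases.

1. If $\Lambda=L(I_s)\ne0$, then $|I_s|\ge2$. So $s\le e$, and (8) applies.
2. If $\Lambda=L(I_s')$ is nonzero and different from $L(I_s)$, then $n-2s-2=\operatorname{rk}L(I_s)\ge2$. So $s+1\le e$, and $\nu(\Lambda)\le(\omega+1)(KA)^{s+1}$ suffices.
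3. Suppose that $\Lambda$ comes from the recursion. On a live coset of $L(I_q)$, the variables outside $I_q$ are fixed at non-negative integers. What remains is an infeasible instance of the knapsack on $I_q$, which has $n-2q$ variables. By (8) and induction,
$$\nu(\Lambda)\le(\omega+1)(KA)^q\cdot(\omega+1)^{e-q+1}(KA)^{e-q}.$$
As $q\ge1$, this gives (9).

The theorem follows from (1) and (9). □

**Corollary 4** *Fix $n\ge2$. Among infeasible instances with $n$ variables and coefficients $a_1,\dots,a_n\le A$, the largest number of nodes that the ordered search needs in its best basis is $\Theta(A^{\lfloor n/2\rfloor-1})$ as $A\to\infty$.*

**Proof:** The upper bound is Theorem 3. For $n\le3$ the exponent is zero. For $n\ge4$ apply Theorem 2 with the largest $M$ for which the coefficients are at most $A$. □

# 4 Reduced Bases

Fix linearly independent vectors $p\in\mathbb Z^n_{>0}$ and $r\in\mathbb Z^n$, $n\ge3$. Let $a=pM+r$, where $M$ is large and the entries of $a$ are relatively prime. The lattice $L_C=\{x\in\mathbb Z^n:px=rx=0\}$ has rank $n-2$ and does not depend on $M$.

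We recall an observation of Aardal and Lenstra (2004) and Krishnamoorthy and Pataki (2009). By (R3), the first $n-2$ vectors of a reduced basis of $L_0$ have length $O(1)$. A vector $x\in L_0\setminus L_C$ satisfies $|rx|=M|px|\ge M$, and so has length $\Omega(M)$. Hence, for large $M$, every reduced basis has

$$\Lambda_{n-2}=L_C.\tag{10}$$

Let $I$ and $J$ be the sets of indices at which $r_i/p_i$ is smallest and largest, respectively, and let $\tau=\max\{|I|,|J|\}$.

**Theorem 5** *For fixed $p$ and $r$, the ordered search in any reduced basis has $O(M^{\tau-1})$ nodes, uniformly over all infeasible $a_0$.*

**Proof:** We have $p_i/a_i=1/(M+r_i/p_i)$, and $a_0=O(M^2)$ by (R1). So $P$ has width $O(1)$ along $p$, and $\nu(L_C)=O(1)$. Fix a live coset $z+L_C$ and let $S=P\cap(z+\mathbb RL_C)$.

*Claim:* There is a constant $R$ such that each $x\in S$ has $x_k<2R$ for all $k\notin I$, or $x_l<2R$ for all $l\notin J$.

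Let $g_i=(p_i,r_i)$, and take $k\notin I$ and $l\notin J$, possibly equal. The vector $g_k+g_l$ lies in the interior of the cone generated by $g_1,\dots,g_n$. Hence $g_k+g_l=\sum_i\lambda_ig_i$ with all $\lambda_i>0$, and $\lambda-e_k-e_l\in\mathbb RL_C$. If $x_k,x_l\ge2R$, then $x+R(\lambda-e_k-e_l)$ is a point of $S$ whose entries are all at least $R\min_i\lambda_i$. Every point of $z+\mathbb RL_C$ is within a fixed distance of $z+L_C$. For a sufficiently large constant $R$ we would obtain an integer point of $P$. This proves the claim.

The vectors $b^1,\dots,b^{n-2}$ are bounded. So every live coset of $\Lambda_k$ inside $z+L_C$ contains a point $z'$ at distance $O(1)$ from $S$. The entries of $z'$ are $O(M)$, those outside $I$ or those outside $J$ are $O(1)$, and $pz'=pz$. There are $O(M^{\tau-1})$ such points. The theorem follows from (1) and (10). □

The next theorem shows that this bound is attained with $\tau=n-2$, and that a different selection of branching variables does not help.

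**Theorem 6** *For every $n\ge4$ there are fixed vectors $p>0$ and $r$ with the following property. For all large $M$, the instance $a=pM+r$, $a_0=F(a)$ requires $\Omega(M^{n-3})$ leaves in every branching tree for every reduced basis.*

**Proof:** Take $c$, $\Pi$, and $f$ as in (2), with $k=n-2$, $m_1\ge11$, and $m_{j+1}\ge2^nm_j$. Let

$$p=(c,\ \Pi,\ 2\Pi),\qquad r=(0,\dots,0,\ 2,\ 3).$$

The entries of $a$ are relatively prime. Write $x=(x',x_{n-1},x_n)$, $t=x_{n-1}+2x_n$, and $l=2x_{n-1}+3x_n$. Then $ax=M(cx'+\Pi t)+l$, and $t=(l+x_n)/2$.

*The Frobenius number.* Let $h=\lceil(M+1)/2\rceil$ and $a_0=M(\Pi h+f)+M+1$. A non-negative integer solution has $l\equiv1\pmod M$ and $l\ne1$. If $l\ge2M+1$, then $ax>\Pi M^2>a_0$ for large $M$. So $l=M+1$, $t\ge h$, and $f=cx'+(t-h)\Pi$. Since $\Pi$ is a multiple of $c_1$, this contradicts Lemma 1.

An integer larger than $a_0$ has the form $M\alpha+l$ with $2\le l\le M+1$ and $\alpha>\Pi h+f$. Represent $l$ with $x_n\in\{0,1\}$. Then $t=\lceil l/2\rceil\le h$, and $cx'=\alpha-\Pi t>f$ has a non-negative integer solution. Thus $a_0=F(a)$.

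*The reduced bases.* A vector of $L_C$ has $(x_{n-1},x_n)=\eta(3,-2)$ and $cx'=\eta\Pi$ for some integer $\eta$. It follows that $m_j$ divides $x_j$, and that

$$w^j=m_je_j+3e_{n-1}-2e_n,\qquad 1\le j\le n-2,$$

is a basis of $L_C$. We show that every reduced basis has $b^j=\pm w^j$ for $j\le n-2$.

For $j<n-2$, (R3) gives $|b^j|^2\le2^{n-2}(m_j^2+13)<m_{j+1}^2$. Together with (10), this shows for all $j\le n-2$ that $b^j$ is an integer combination of $w^1,\dots,w^j$. By purity these vectors generate $\Lambda_j$. So $b^j=\pm w^j+\sum_{i<j}\eta_iw^i$, and the two bases have the same Gram–Schmidt vectors $w^{i*}$ up to sign.

For $i<j$, the vector $w^{i*}$ has $i$th entry $m_i$ and $j$th entry $0$. Hence

$$\frac{|\langle w^j,w^{i*}\rangle|}{|w^{i*}|^2}\le\frac{\sqrt{13}}{m_i}<\frac12.$$

If $i$ were the largest index with $\eta_i\ne0$, we would get $|\mu_{ji}|>1/2$. So $b^j=\pm w^j$.

*The leaves.* As in lower bounds going back to Jeroslow (1974), the tree must enumerate many partial solutions. Let $Z$ be the set of points $(z',-1,1)$ with $z'$ a positive integer vector and $cz'=\Pi(h-1)+f+1$. Then $Z\subseteq X$, and $|Z|=\Omega(M^{n-3})$ by Lemma 1. Moreover, $z+w^j/3\in P$ for all $z\in Z$ and all $j$.

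Two different points $z,\tilde z\in Z$ satisfy $\tilde z-z=\sum_j\eta_jw^j$ with integers $\eta_j$. After exchanging them if necessary, some $\eta_j\ge1$. A box in the $y$-coordinates that contains both points then contains $z+w^j/3$. So different points of $Z$ lie in different leaves. □

**Remark 2** In another basis these instances need only $O(1)$ nodes. Take a flag with $\Lambda_{n-2}=L_C$ and $\Lambda_{n-3}=\{x\in L_C:x_n=0\}$, whose smaller members do not depend on $M$. Only $l=1$ and $l=M+1$ occur on the first level. The first node has no children, because $2x_{n-1}+3x_n=1$ has no non-negative integer solution. In the second node $cx'+\Pi x_n/2\le f+\Pi/2$, so its slice of $P$ has bounded diameter.

# 5 Arbitrary Bases and Branching Rules

By Remarks 1 and 2, the instances above become easy if both the basis and the branching variables are well chosen. We now construct instances for which no such choice exists. They have two long slices whose directions are congruent modulo $2L_0$, so that in every basis some variable varies along both.

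**Theorem 7** *For every $n\ge4$ and $\ell\ge1$ there is an infeasible instance with $n$ variables and coefficients at most $18\cdot3^{n-4}(6\ell+7)^2$ such that every branching tree, for every basis of $L_0$, has at least $\ell$ internal nodes.*

**Proof:** Call an infeasible instance *blocked* if there are positive weights $\varepsilon_1=1,\varepsilon_2,\dots,\varepsilon_n$, a vector $u\in L_0$ with an odd entry, and sets $Z_1,\dots,Z_n\subseteq X$ such that:

1. each $Z_i$ is an $\ell$-term arithmetic progression whose difference lies in $u+2L_0$;
2. each $z\in Z_i$ satisfies $z_i\ge-\varepsilon_i$ and $z_k\ge\varepsilon_k$ for $k\ne i$.

*Blocked instances are hard.* Fix a basis. Since $u\notin2L_0$, some basis vector $b=b^j$ has an odd coefficient in $u$. By property 1, $y_j$ takes $\ell$ different integer values on each $Z_i$. Choose $i$ with $|b_i|/\varepsilon_i$ maximal, and put $\lambda=\varepsilon_i/b_i$. By property 2, $z+\lambda b\in P$ for every $z\in Z_i$.

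Such a point lies in no leaf, so some branching removes it. All its $y$-coordinates except $y_j$ are integers. The branching must therefore be on $y_j$, with $\kappa=y_j(z)+\lfloor\lambda\rfloor$. This gives $\ell$ different branchings.

*Four variables.* Let $N=6\ell+7$ and

$$a=\big(12N^2+12,\ \ 18N^2-3N+18,\ \ 12N,\ \ 8N^2+2N\big),\qquad a_0=12N^3+10N^2+13N+6.$$

The coefficients are at most $18N^2$. They are relatively prime: a common prime factor divides $12N$, but $a_2$ is odd, $3\nmid a_4$, and $\gcd(a_1,N)=1$.

For integers $s,g,h$ put $t=s+2g$ and

$$\begin{aligned}x_1&=3s-1+N(1-h), & x_2&=1-2s,\\ x_3&=N(2t-1)+g+(N^2+1)h, & x_4&=2-3t.\end{aligned}\tag{11}$$

Substitution gives $ax=a_0$. The linear part of (11) is a $4\times3$ matrix with columns in $L_0$, so its vector of signed maximal minors is a multiple of $a$. The minor without the third row is $\pm12N=\pm a_3$. The minors are therefore relatively prime, the columns form a basis of $L_0$, and (11) describes all of $X$.

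Suppose that $x\ge0$ in (11). From $x_2,x_4\ge0$ we get $s,t\le0$. Then $x_1\ge0$ gives $h\le0$ and $g=(t-s)/2<N(1-h)/6$. Hence

$$x_3<-5N/6+(N^2+1-N/6)h<0,$$

a contradiction. So the instance is infeasible.

Take $\varepsilon=(1,1,N,1)$, and let $Z_i$ consist of the following points, for $k=1,\dots,\ell$.

| Set | $(s,g,h)$ | $x$ |
|---|---|---|
| $Z_1$ | $(0,-k,1)$ | $(-1,\ 1,\ N^2-N+1-(4N+1)k,\ 6k+2)$ |
| $Z_2$ | $(1,-k,1)$ | $(2,\ -1,\ N^2+N+1-(4N+1)k,\ 6k-1)$ |
| $Z_3$ | $(-2k,k,0)$ | $(N-1-6k,\ 4k+1,\ k-N,\ 2)$ |
| $Z_4$ | $(1-2k,k,0)$ | $(N+2-6k,\ 4k-1,\ k+N,\ -1)$ |

Property 2 holds because $6k\le N-7$ and $(4N+1)k\le(N-1)^2$. The sets $Z_3$ and $Z_4$ have difference $u=(-6,4,1,0)$. The sets $Z_1$ and $Z_2$ have difference $v=(0,0,-4N-1,6)$. Since $(v-u)/2$ is an integer vector, property 1 holds too.

*More variables.* Let $(a,a_0)$ be blocked, with $n$ variables. Choose $j$ with $a_j$ odd, and put $\gamma=2e_1+e_j$ and $d=a\gamma$. The number $d$ is odd. Consider

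$$2ax+d\,x_{n+1}=2a_0+d.$$

The coefficients are relatively prime, and the largest has grown by a factor of at most $3$. A non-negative integer solution has $x_{n+1}=2\eta+1$ with $\eta\ge0$, and then $a(x+\eta\gamma)=a_0$. So the new instance is infeasible. It is blocked, with $\varepsilon_{n+1}=1$, the vector $(u,0)$, the sets $Z_i\times\{1\}$ for $i\le n$, and the set $(Z_1+\gamma)\times\{-1\}$ for $i=n+1$. Induction on $n$ completes the proof. □

For fixed $n$ these instances have encoding length $O(\log\ell)$, so their trees are exponential in the size of the input.

In the other direction, a free choice of variables does lower the exponent of Corollary 4 when $n$ is large. The argument is a halving argument like the one that Beame et al. (2018) used for general disjunctions. The additional point is that all the directions it needs fit into one basis.

**Proposition 8** *For every $a$ there is a basis of $L_0$ such that, for every infeasible $a_0$, some selection of the branching variables gives a search with at most $A^{2\lceil\log_2n\rceil-2}$ nodes.*

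**Proof:** For $n=2$ the root is the only node. For $n\ge3$, split the variables into two groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $\alpha$ be the contribution of the first group to $ax$. The vectors of $L_0$ with $\alpha=0$ form a pure lattice of rank $n-2$, which is the direct sum of the kernel lattices of the two groups. Choose bases of these two lattices recursively, and complete them by one vector to a basis of $L_0$.

Branch first on the variable of this last vector. This fixes $\alpha\in\{0,\dots,a_0\}$, so by (R1) there are at most $(A-1)^2$ children. Each child is a product of two knapsacks, both solvable in integers and in non-negative reals. At least one of them is infeasible, and that one has at least two variables. Continue the search on it alone. Each halving multiplies the bound by at most $1+(A-1)^2\le A^2$, and there are at most $\lceil\log_2n\rceil-1$ halvings. □

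This proposition only asserts that a small tree exists, since the selection uses the knowledge of which half is infeasible. For $n\ge4$, the worst-case exponent with a free choice of basis and variables lies between $1/2$ and $\min\{\lfloor n/2\rfloor-1,\ 2\lceil\log_2n\rceil-2\}$. We do not know whether it is bounded as $n$ grows.

## References

Aardal K., C. A. J. Hurkens, A. K. Lenstra. 2000. Solving a system of linear Diophantine equations with lower and upper bounds on the variables. *Mathematics of Operations Research* **25** 427–442.

Aardal K., A. K. Lenstra. 2004. Hard equality constrained integer knapsacks. *Mathematics of Operations Research* **29** 724–738. Erratum: **31** (2006) 846.

Aardal K., L. Scavuzzo, L. A. Wolsey. 2023. A study of lattice reformulations for integer programming. *Operations Research Letters* **51** 401–407.

Aardal K., L. A. Wolsey. 2010. Lattice based extended formulations for integer linear equality systems. *Mathematical Programming* **121** 337–352.

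Beame P., N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi, R. Robere. 2018. Stabbing planes. *Proceedings of the 9th Innovations in Theoretical Computer Science Conference.*

Brauer A. 1942. On a problem of partitions. *American Journal of Mathematics* **64** 299–312.

Dadush D., S. Tiwari. 2020. On the complexity of branching proofs. arXiv:2006.04124.

Delorme C. 1976. Sous-monoïdes d'intersection complète de N. *Annales Scientifiques de l'École Normale Supérieure* (4) **9** 145–154.

Dey S. S., Y. Dubey, M. Molinaro. 2023. Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming* **198** 539–559.

Jeroslow R. G. 1974. Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming* **6** 105–109.

Khinchine A. 1948. A quantitative formulation of Kronecker's theory of approximation (in Russian). *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* **12** 113–122.

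Krishnamoorthy B. 2017. Thinner is not always better: Cascade knapsack problems. *Operations Research Letters* **45** 77–83.

Krishnamoorthy B., G. Pataki. 2009. Column basis reduction and decomposable knapsack problems. *Discrete Optimization* **6** 242–270.

Lenstra A. K., H. W. Lenstra, Jr., L. Lovász. 1982. Factoring polynomials with rational coefficients. *Mathematische Annalen* **261** 515–534.

Lenstra H. W., Jr. 1983. Integer programming with a fixed number of variables. *Mathematics of Operations Research* **8** 538–548.

Pataki G., M. Tural. 2009. Basis reduction, and the complexity of branch-and-bound. arXiv:0907.2639.

Schrijver A. 1986. *Theory of Linear and Integer Programming.* Wiley, Chichester.
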